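# Learning Curves and Minimax-Optimal Interpolation of Two-Layer Neural Networks in Large Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the learning curve of a wide two-layer neural network outside the kernel regime, given $n\asymp d^\gamma$ noisy observations on the sphere with fixed $\gamma>1$. The network has output scale $\alpha$ and minimizes the squared loss plus $\lambda$ times its squared distance from initialization. Kernel ridge regression is the limit $\alpha=\infty$. For every polynomial scale above $\sqrt{n/d}$ and every $\lambda\asymp d^{-u}$, including exact interpolation, we find the exponent of the worst-case risk over a Barron ball. The variance has the same exponent as in kernel regression, whereas the bias is that of a Barron-norm penalty of weight $\alpha d\max\{\lambda,n^{-1}\}$. Consequently, at a suitable scale, an interpolating network attains the minimax exponent on a class where kernel regression is inconsistent. For a ball of fixed radius, this happens exactly when $\gamma\le5/3$. The results hold at infinite width and at polynomially large finite width.

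## 1 Introduction

In nonparametric regression one observes $y_i=f_\star(x_i)+\epsilon_i$ for $i\le n$, and judges an estimator by its excess risk $\|\hat f-f_\star\|_{L^2}^2$. For inputs on $\mathbb S^{d-1}$ and $n\asymp d^\gamma$, Lu, Lin, Xia and Huang (2026) obtained the order of this risk along the whole regularization path of kernel spectral algorithms. They showed that, for sufficiently rough source classes, the minimax rate persists until the data are interpolated.

Their motivation is the behavior of neural networks trained to zero loss, which kernels describe only in part. A rotation-invariant kernel method learns no component of degree above $\gamma$ (Ghorbani et al., 2021), so it cannot learn even one non-polynomial neuron. The natural class for two-layer networks is the Barron ball, on which suitably constrained networks achieve the rate $\sqrt{d/n}$ up to logarithms (Barron, 1994; Bach, 2017). Those guarantees require the network to be too small to fit the noise. We therefore ask:

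*Can a network that learns its features fit noisy data exactly and still predict at the minimax rate?*

We answer this for ridge regression on the weights of the network, with an output scale $\alpha$ that controls the distance from the kernel regime. Our contributions are the following.

- Theorem 3.1 gives matching upper and lower exponents for the worst-case risk, in terms of the sample size, the output scale, the radius of the ball and the regularization.
- Theorem 3.3 compares this curve with the minimax benchmark of Theorem 3.2. It gives the exact threshold for minimax-optimal interpolation.
- Theorem 4.1 transfers the learning curve to networks of polynomial width.

Section 2 describes the model, Section 3 states the main results, and Section 4 treats finite width. The proofs are in the appendices.

### 1.1 Literature review

Ghorbani et al. (2021) and Montanari and Zhong (2022) analyzed linearized networks at polynomial sample sizes and showed that the high-degree part of the kernel acts as a ridge penalty. Lu et al. (2026) gave the resulting risk orders. The output scale was introduced by Chizat, Oyallon and Bach (2019), and regularization toward initialization was studied in the kernel regime by Hu, Li and Yu (2020). Wei et al. (2019) separated weight-regularized networks from their tangent kernels on a classification problem.

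For nonlinear networks, Frei, Chatterji and Bartlett (2022) proved benign overfitting in classification with $d\gg n$. Haas et al. (2023) and Park, Bloebaum and Kasiviswanathan (2025) obtained it in fixed dimension by designing the activation or the initialization, with proofs that reduce to a kernel. Bubeck et al. (2020) constructed approximately memorizing networks of nearly minimal total weight. Montanari and Urbani (2025) used dynamical mean field theory to predict that gradient flow unlearns features as it overfits.

The closest analogue of our conclusion is in sparse linear regression. There, Donhauser et al. (2022) showed that interpolation in a norm between $\ell_1$ and $\ell_2$ can be nearly minimax. See Barzilai and Shamir (2026) and Kur and Pathak (2026) for other norms. We know of no earlier matching risk exponents, or minimax-optimality threshold, for networks that both learn features and interpolate noise.

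### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the $L^2$ norm of a function. Also $F(X)=(F(x_i))_{i\le n}$ and $\|F\|_n^2=\|F(X)\|^2/n$. The projection onto spherical harmonics of degree $k$ is $\mathsf P_k$, and its rank is $N(d,k)\asymp d^k$. Constants $c,C$ do not depend on $d$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(d^{-C})$ for every $C$. We write $A\prec B$ if, for every $\eta>0$, $|A|\le d^\eta B$ w.o.p.

## 2 Problem setting on the sphere

**Assumption 1.** The $x_i$ are uniform on $\mathbb S^{d-1}$, the $\epsilon_i$ are $\mathcal N(0,\sigma^2)$ with fixed $\sigma>0$, and all are independent. Moreover $n\asymp d^\gamma$ with fixed $\gamma>1$.

### 2.1 Two-layer networks

**Assumption 2.** The activation $\phi$ is smooth, $\phi(0)=0$, and $\phi^{(k)}\in L^1(\mathbb R)$ for all $k\ge2$. The coefficients $c_k=\mathbb E\phi^{(k)}(G)$, $G\sim\mathcal N(0,1)$, are nonzero for $1\le k\le\lceil\gamma\rceil$.

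This holds for $\phi_0(\cdot+b)-\phi_0(b)$, where $\phi_0$ is softplus, GELU, SiLU or tanh and $b$ avoids a discrete set. All derivatives of $\phi$ are bounded. Since $\phi$ is not a polynomial, infinitely many $c_k$ are nonzero.

A neuron is a triple of independent variables: an initial weight $g\sim\mathcal N(0,I_d)$, a uniform sign $\varsigma$, and a label $U$ uniform on $[0,1]$. The label allows neurons with the same initial weight to move differently. We write $\mathsf E$ for the average over neurons and $\mathbb E$ for expectation over data.

A parameter is an $\mathbb R^d$-valued function $\theta$ of the neuron with $\|\theta\|^2=\mathsf E|\theta|^2<\infty$. It defines the weights and the network
$$w=g+\varsigma\theta/\alpha,\qquad f_\theta(x)=\alpha\,\mathsf E[\varsigma\,\phi(\langle w,x\rangle)].$$
The derivative of $\theta\mapsto f_\theta$ is $J_\theta v(x)=\mathsf E[\phi'(\langle w,x\rangle)\langle v,x\rangle]$. As $\alpha\to\infty$, $f_\theta\to J_0\theta$. The operator $J_0J_0^*$ has the neural tangent kernel
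$$\mathscr K(x,x')=\sum_{k\ge1}\frac{c_k^2}{(k-1)!}\langle x,x'\rangle^k .$$

### 2.2 The Barron ball

The targets are mixtures of neurons under a signed measure $\nu$:
$$\mathcal B(R)=\Big\{\int\phi(\langle w,\cdot\rangle)\,d\nu(w):\ \int\big(1+\|w\|^2/d\big)\,d|\nu|(w)\le R\Big\}.$$

### 2.3 The regularization path

Let $\hat f_\lambda=f_{\hat\theta}$, where $\hat\theta$ is any measurable choice of minimizer of
$$\frac1{n\lambda}\|y-f_\theta(X)\|^2+\|\theta\|^2. \tag{1}$$
At $\lambda=0$, the first term is $0$ if the residual vanishes and $+\infty$ otherwise. Thus $\hat f_0$ is the interpolant nearest to initialization.

A minimizer exists whenever (1) is finite somewhere. Indeed, the laws of $(g,\varsigma,\theta)$ along a minimizing sequence are tight, $\phi$ grows at most linearly, and a limit law can be realized using $U$. If (1) is nowhere finite, set $\hat f_\lambda=0$.

**Assumption 3.** We have $\alpha\asymp d^\beta$, $R\asymp d^\rho$ and $\lambda\asymp d^{-u}$, where
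$$0\le\rho<\frac{\gamma-1}2<\beta,\qquad u\in(0,\infty].$$
Here $u=\infty$ means $\lambda=0$. Put $\bar u=\min\{u,\gamma\}$, $\ell=\lfloor\bar u\rfloor$ and $t=(\lambda+n^{-1})^{-1}\asymp d^{\bar u}$.

**Remark 2.1.** For larger $\rho$, no estimator has a polynomially decaying risk, by Theorem 3.2 and inclusion of the balls. For $\beta<(\gamma-1)/2$, a network with a bounded monotone activation cannot interpolate. Counting half-spaces gives $\langle\epsilon,f_\theta(X)\rangle\prec\alpha\sqrt{nd}$ uniformly in $\theta$, whereas $\langle\epsilon,y\rangle\asymp n$ (compare Montanari and Urbani, 2025). For such activations, Assumption 3 covers every exponent $\beta$ that permits interpolation, apart from the boundary value.

## 3 Main results

We study the worst-case risk
$$\mathcal R_d(u)=\sup_{f_\star\in\mathcal B(R)}\mathbb E\min\{1,\|\hat f_\lambda-f_\star\|^2\}.$$
The truncation removes the influence of rare samples. Define
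$$V=\frac{d^\ell}{n}+\frac{t^2}{n\,d^{\ell+1}},\qquad B=\min\Big\{1,\frac{R\alpha d}{t}\Big\}.$$

**Theorem 3.1.** *Under Assumptions 1–3, problem (1) has a finite minimum w.o.p., and*
$$\mathcal R_d(u)=d^{o(1)}(V+B)=d^{-\zeta(u)+o(1)},$$
*where*
$$\zeta(u)=\min\big\{\gamma-\ell,\ \ \gamma+\ell+1-2\bar u,\ \ (\bar u-1-\beta-\rho)_+\big\}.$$

Linearization does not give this result. Taylor's formula bounds $\|f_\theta-J_0\theta\|$ by $C\|\theta\|^2/(\alpha d)$, and fitting the noise costs $\|\theta\|^2\asymp n$. This bound diverges whenever the interpolation bias $R\alpha d/n$ vanishes.

Instead, we solve the nonlinear problem exactly for pure-noise labels. Its vector of Lagrange multipliers agrees w.o.p. with an odd Lipschitz function of the noise. Gaussian concentration shows that this vector correlates weakly with every possible neuron, which makes the Lagrangian globally strongly convex. The signal can then be compared with this exact solution.

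### 3.1 Three regimes of the learning curve

The variance exponent $\min\{\gamma-\ell,\gamma+\ell+1-2\bar u\}$ is continuous and non-increasing in $\bar u$. The bias exponent is non-decreasing.

- **Over-regularized regime.** While $B$ dominates, weaker regularization does not hurt. Polynomial decay begins at $\bar u=1+\beta+\rho$.
- **Under-regularized regime.** Once $V$ dominates, the exponent is non-increasing and has plateaus. This regime may be empty.
- **Interpolation regime.** For $u\ge\gamma$,
$$\zeta(u)=\min\{\operatorname{dist}(\gamma,\mathbb Z),\ (\gamma-1-\beta-\rho)_+\}.$$

The term $V$ is the kernel variance in Theorem 3.1 of Lu et al. (2026), and $1/t$ is their effective regularization. The difference lies in the bias. Building $f_\star$ requires moving a fraction $R/\alpha$ of the neurons a distance $\sqrt d$, at cost $R\alpha d$. The ridge penalty therefore acts on the signal as a Barron-norm penalty.

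### 3.2 Prediction persistence up to interpolation

The benchmark below is of a classical type; see Barron (1994) and Klusowski and Barron (2017). We prove it for the present class.

**Theorem 3.2.** *Under Assumptions 1 and 2, for $0\le\rho<(\gamma-1)/2$,*
$$\inf_{\hat f}\sup_{f_\star\in\mathcal B(R)}\mathbb E\min\{1,\|\hat f-f_\star\|^2\}=d^{-\zeta_\star+o(1)},\qquad \zeta_\star=\frac{\gamma-1}2-\rho .$$

Define the threshold
$$\Gamma(\gamma)=\frac{\gamma-1}2-\operatorname{dist}(\gamma,\mathbb Z).$$

**Theorem 3.3.** *Suppose Assumptions 1–3 hold.*

*(i) If $\rho\ge\Gamma(\gamma)$, then $\zeta(u)=(\bar u-1-\beta-\rho)_+$ for all $u$, so interpolation is optimal along the path. Moreover $\zeta(\infty)\uparrow\zeta_\star$ as $\beta\downarrow(\gamma-1)/2$. For some sequence $\alpha=d^{o(1)}\sqrt{n/d}$, the interpolating network has worst-case risk $d^{-\zeta_\star+o(1)}$.*

*(ii) If $\rho<\Gamma(\gamma)$, then for every admissible $\beta$ the interpolation risk exceeds the minimax risk by a factor of at least $d^{\Gamma(\gamma)-\rho-o(1)}$.*

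*For a ball of fixed radius, case (i) occurs if and only if $\gamma\le5/3$.*

For example, take $n=d^{3/2}$ and $R=1$. The interpolating network achieves the minimax rate $d^{-1/4+o(1)}$, while its tangent kernel is inconsistent for every $\lambda$. For each noninteger $\gamma$, case (i) contains a nonempty interval of radius exponents.

## 4 An extension to finite width

Let $g_1,\dots,g_m$ be independent $\mathcal N(0,I_d)$ vectors, and let $\mathsf E$ be the average over the $2m$ neurons $(g_j,\pm1)$. Then
$$f_\theta(x)=\frac{\alpha}{2m}\sum_{j=1}^m\big[\phi(\langle w_j^+,x\rangle)-\phi(\langle w_j^-,x\rangle)\big],\qquad \|\theta\|^2=\frac{\alpha^2}{2m}\sum_{j,\pm}\|w_j^\pm-g_j\|^2 .$$
The risk now also averages over the initialization.

**Theorem 4.1.** *Theorems 3.1 and 3.3 hold for this network whenever $m\ge\alpha^2n^8$.*

## 5 Conclusion

A two-layer network can learn its features, fit the noise exactly and attain the minimax exponent. The only obstruction is the variance $d^{-\operatorname{dist}(\gamma,\mathbb Z)}$, which it shares with its tangent kernel.

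Our results concern global minimizers, smooth activations and a fixed output layer. They identify exponents, not constants or logarithmic factors. They make no claim about gradient descent, and the width requirement is not optimized.

## Appendix A. Notations and auxiliary lemmas

Fix $\delta\in(0,1/10)$ with $2\delta<\beta-(\gamma-1)/2$, and an integer $p\ge\gamma/\delta$ with $c_p\ne0$. Put $\kappa=d^{-\delta}$, so that $\sqrt{n/d}\le\kappa^2\alpha$ for large $d$. Write
$$\hat J_\theta v=(J_\theta v)(X),\qquad H_q(w)=\sum_iq_i\phi(\langle w,x_i\rangle).$$
Then $\hat J_\theta^*q=\nabla H_q(w)$. We use the following standard results.

**(F1)** If $\xi,\xi'$ are independent standard Gaussian vectors and $F$ is a Lipschitz map into a finite-dimensional normed space, then $\mathbb E\|F(\xi)-\mathbb EF\|^r\le(\pi/2)^r\,\mathbb E\|\nabla F(\xi)\xi'\|^r$ for $r\ge1$ (Pisier, 1986).

**(F2)** The Gaussian divergence $\nabla^*$ maps the tensor-valued Gaussian Sobolev space $W^{j+1,2}$ into $W^{j,2}$, with norm depending only on $j$ (Nualart, 2006, Section 1.5).

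**(F3)** Suppose a class of sets has at most $S$ traces on any $2n$ points. With probability at least $1-4Se^{-ns/4}$, every set in it satisfies $\Pr\le2\Pr_n+s$, where $\Pr_n$ is the empirical measure (Anthony and Shawe-Taylor, 1993).

**(F4)** A polynomial $h$ of degree $k$ on the sphere satisfies $\Pr(|h|>s\|h\|)\le2e^{-c_k's^{2/k}}$, by hypercontractivity (Beckner, 1992). If independent centered variables satisfy $\Pr(|Z_i|>s)\le2e^{-(s/b)^{2/k}}$ with $k\ge2$, then $|\sum_{i\le n}Z_i|\le C_kb(\sqrt{nr}+r^{k/2})$ with probability at least $1-2e^{-r}$ (Kuchibhotla and Chakrabortty, 2022, Theorem 3.1).

**(F5)** A sum $\Sigma$ of independent positive semidefinite matrices of polynomial size, each of norm at most $b$, satisfies $\|\Sigma\|_{\rm op}\prec\|\mathbb E\Sigma\|_{\rm op}+b$ (Tropp, 2012).

**(F6)** On harmonics of degree $j$, the kernel $\langle x,x'\rangle^k$ has eigenvalue $\asymp d^{-(k+j)/2}$ if $k-j\in\{0,2,4,\dots\}$, and zero otherwise (Lu et al., 2026, Appendix J.5). Together with the bounded trace, this shows that $\mathscr K$ has eigenvalues $\mu_k\asymp d^{-k}$ for $1\le k\le\lceil\gamma\rceil$.

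**The design event.** Let $\mathcal D$ be the event that $|\langle x_i,x_j\rangle|\le d^{-1/3}$ for $i\ne j$, and that every row submatrix of $X$ satisfies $\|X_I\|_{\rm op}^2\le C(1+|I|\log d/d)$. It holds w.o.p., by the usual sub-Gaussian singular value bound and a union bound over $I$. On $\mathcal D$,
$$\|X\|_{\rm op}^2\le \frac{Cn\log d}d,\qquad \sup_{\|e\|\le1}\sum_i\langle e,x_i\rangle^2\,\mathbf 1\{\sqrt d\,|\langle e,x_i\rangle|>\log d\}\le C. \tag{2}$$
For the second bound, the set $I$ of contributing indices satisfies $|I|\log^2d/d\le\|X_I\|_{\rm op}^2$. This forces $|I|\log d\le Cd$.

**Atoms.** An *atom* is a function $\sqrt d\,\langle e,x\rangle\mathbf 1_H(x)$, with $\|e\|\le1$ and $H$ an affine half-space. Let $\|F\|_{\rm at}$ be the infimum of those $A$ for which $F/A$ is a mixture of atoms.

By Assumption 2, each $\phi^{(k)}(\langle w,\cdot\rangle)$ with $k\ge1$ is a signed mixture of half-space indicators of total mass at most $C$. Integrating along segments gives
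$$\|J_\theta v\|_{\rm at}\le\frac{C\|v\|}{\sqrt d},\qquad \|f_\theta-f_{\theta'}\|_{\rm at}\le\frac{C\|\theta-\theta'\|}{\sqrt d},\qquad \|f_\star\|_{\rm at}\le CR. \tag{3}$$
When $e$ is restricted to an $n^{-2}$-net, the pairs $(e,H)$ give at most $e^{Cd\log d}$ patterns on any $2n$ points.

The next lemma is an optimistic-rate bound in the sense of Srebro et al. (2010). Its proof adapts the sampling argument of Schapire et al. (1998).

**Lemma A.1.** *Uniformly in $F$, we have $\|F\|^2\prec\|F\|_n^2+\|F\|_{\rm at}^2\,d/n$.*

*Proof.* By scaling, let $F$ be a mixture of atoms. Clip each atom at $\pm\log d$ and move $e$ to the net. By sub-Gaussianity and (2), this changes $F$ by at most $C\sqrt{d/n}$ in both norms. We may therefore assume the atoms have this form.

Take $s=2^{-j}\log d\ge1/n$ with $j\ge0$, and $k=\lceil C\log^3d/s^2\rceil$. Let $F_k$ be the average of $k$ independent atoms from the mixture. By Hoeffding's inequality, $|F_k(x)-F(x)|>s/2$ has probability at most $1/n$ for each $x$.

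Apply (F3) to the sets $\{|F'|>3s/2\}$, where $F'$ ranges over all averages of $k$ atoms. Averaging over $F_k$ gives, w.o.p. and for all $F$,
$$\Pr(|F|>2s)\le2\Pr\nolimits_n(|F|>s)+Ckd\log d/n .$$
Multiply by $s^2$ and sum over the $O(\log d)$ values of $j$. ∎

Define a norm on $\mathbb R^n$ by
$$\|q\|_*=\max\Big\{\sqrt{n/d}\,\|q\|_\infty,\ \max_{1\le k\le p}\ \sup_{w,\ \|e\|=1}\|\nabla^k\partial_eH_q(w)\|\Big\}.$$
The case $k=1$ gives $\sup_w\|\nabla^2H_q(w)\|_{\rm op}\le\|q\|_*$.

**Lemma A.2.** *On $\mathcal D$, a vector $\xi\sim\mathcal N(0,I_n)$ satisfies $(\mathbb E_\xi\|\xi\|_*^r)^{1/r}\le C_r(\log d)^C\sqrt{n/d}$.*

*Proof.* Moments of a Gaussian norm are equivalent, so take $r=1$. The $\ell_\infty$ term is standard. For the others, it suffices to bound
$$\sup_{e,H}\Big\|\sum_i\xi_i\mathbf 1_H(x_i)\langle e,x_i\rangle x_i^{\otimes k}\Big\|.$$
By Schur's product theorem, the map $z\mapsto\sum z_ix_i^{\otimes k}$ has norm at most $\|X\|_{\rm op}$.

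Clip $\langle e,x_i\rangle$ at $\pm\log d/\sqrt d$. By (2), the discarded part contributes at most $C\|X\|_{\rm op}\|\xi\|_\infty$. For fixed $(e,H)$, the norm of the clipped sum has mean at most $\sqrt{n/d}\log d$ and Lipschitz constant at most $\|X\|_{\rm op}\log d/\sqrt d$ in $\xi$. Gaussian concentration and a union bound over $e^{Cd\log d}$ patterns finish the proof. ∎

**Lemma A.3.** *Suppose $\|\nabla^k\partial_eW\|\le1/2$ everywhere, for all unit $e$ and $1\le k\le p$. Define $T(g)$ by $T-\nabla W(T)=g+b$, and let $\mu$ be its law. For smooth $F$ with bounded derivatives,*
$$\operatorname{Var}_\mu F\le4\,\mathbb E_\mu\|\nabla F\|^2,\qquad \|\mathbb E_\mu\nabla^kF\|^2\le C\operatorname{Var}_\mu F\quad(1\le k<p).$$

*Proof.* The map $T$ is $2$-Lipschitz, which gives the first inequality.

Put $S=(\nabla T)^{-1}=I-\nabla^2W(T)$. We claim that, for $1\le j<p$, the linear maps $e\mapsto\nabla^j\langle e,T\rangle$ and $e\mapsto\nabla^j(Se)$ have operator norm at most $C$ at every point. We use repeatedly that a linear map acting on one index of a tensor multiplies its Euclidean norm by at most the operator norm.

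For the first map, the case $j=1$ is clear. For $j\ge2$, differentiate $\langle e,T\rangle-\partial_eW(T)=\langle e,g+b\rangle$ a total of $j$ times. The contraction of $\nabla^jT$ with $Se$ is then a sum of tensors $\nabla^i\partial_eW$, $2\le i\le j$, with a lower derivative of $T$ acting on each index. Induction and $\|S^{-1}\|_{\rm op}\le2$ give the bound. The chain rule applied to $Se=e-(\nabla\partial_eW)(T)$ gives the bound for the second map.

By Leibniz's rule, multiplication by $S$ on one index is thus bounded on $W^{j,2}$ for $j<p$.

Now let $A_0$ be a constant tensor of order $k$. Set $A_{j+1}=\nabla^*(SA_j)$, with both operations on the last index. Since $(\nabla F)\circ T=S\nabla(F\circ T)$, integration by parts gives
$$\mathbb E\langle\nabla^kF(T),A_0\rangle=\mathbb E[(F(T)-\mathbb E_\mu F)A_k].$$
By (F2), $\|A_k\|_{L^2}\le C\|A_0\|$. The Cauchy–Schwarz inequality completes the proof. ∎

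## Appendix B. The dual problem

We work on $\mathcal D$. We construct a constrained problem that is stable for all labels, and then show that its constraints are inactive for suitable random labels. Define
$$\mathcal C=\{q:\|q\|_*\le\kappa\alpha\},\qquad \mathcal K=\{\theta:\ |\langle\mathsf E[\theta\mid\varsigma],x_i\rangle|\le\kappa\alpha\ \text{for all } i \text{ and both signs}\},$$
$$\mathcal L_q(\theta)=\tfrac12\|\theta\|^2-\langle q,f_\theta(X)\rangle=\tfrac12\|\theta\|^2-\alpha\mathsf E[\varsigma H_q(w)].$$
For $q\in\mathcal C$, the Hessian of $\mathcal L_q$ lies between $1-\kappa$ and $1+\kappa$ everywhere. Let $\theta_q$ be its unique minimizer on the closed convex set $\mathcal K$.

Put $\Pi v=v-\mathsf E[v\mid\varsigma]$. Directions in the range of $\Pi$ preserve $\mathcal K$, so
$$\Pi(\theta_q-\hat J_{\theta_q}^*q)=0. \tag{4}$$
Hence, given $\varsigma$, the weight $w$ has the form $T(g)$ of Lemma A.3, with $W=\varsigma H_q/\alpha$ and some vector $b$. In particular, $\theta_q$ does not depend on $U$. Let $\mu_\pm$ be the two conditional laws of $w$, and put
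$$s_k^\pm(x)=\mathbb E_{\mu_\pm}\phi^{(k)}(\langle w,x\rangle).$$

**Lemma B.1.** *For $q\in\mathcal C$, $z\in\mathbb R^n$ and $1\le k\le p$, we have $|s_k^\pm(x_i)-c_k|\le C\kappa$ and*
$$\Big\|\sum_iz_is_k^+(x_i)x_i^{\otimes k}\Big\|\le C\|\hat J_{\theta_q}^*z\|,\qquad \|z\|\le C\|\Pi\hat J_{\theta_q}^*z\|. \tag{5}$$

*Proof.* Given $\varsigma$, the variable $\langle w-g,x_i\rangle$ has mean at most $\kappa$ in absolute value and is $2\kappa$-Lipschitz in $g$. Its $L^1$ norm is therefore at most $3\kappa$, which proves the first claim.

The tensor in (5) equals $\mathbb E_{\mu_+}\nabla^kH_z$. For $k=1$, use Jensen's inequality. For $k\ge2$, apply Lemma A.3 to each coordinate of $\nabla H_z$. This bounds the tensor by $C\|\Pi\hat J_{\theta_q}^*z\|$.

Finally, take $k=p$. The Gram matrix of the $x_i^{\otimes p}$ is at least $I/2$, because $nd^{-p/3}\to0$. Since $c_p\neq0$, the second inequality follows. ∎

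**Lemma B.2.** *For every $y\in\mathbb R^n$ there is a unique $q=q(y)\in\mathcal C$ such that*
$$\langle y-f_{\theta_q}(X)-n\lambda q,\ q'-q\rangle\le0\quad\text{for all }q'\in\mathcal C. \tag{6}$$
*Write $\theta(y)=\theta_{q(y)}$. The maps $q(y)$ and $f_{\theta(y)}$ are odd, $\theta(0)=0$, and*
$$\|q(y)-q(y')\|\le\frac{Ct}n\|y-y'\|,\qquad \|\theta(y)-\theta(y')\|^2\le\frac{Ct}n\|y-y'\|^2. \tag{7}$$

*Proof.* Adding the strong convexity inequalities for $\mathcal L_q$ and $\mathcal L_{q'}$ gives
$$\langle q-q',f_{\theta_q}(X)-f_{\theta_{q'}}(X)\rangle\ge\tfrac12\|\theta_q-\theta_{q'}\|^2. \tag{8}$$
Since $|f_\theta(x)-f_{\theta'}(x)|\le C\|\theta-\theta'\|$, the map $q\mapsto\theta_q$ is continuous. Brouwer's theorem, applied to the projection onto $\mathcal C$ of $q+y-f_{\theta_q}(X)-n\lambda q$, gives a solution of (6).

Subtracting two instances of (4) gives $\|\Pi\hat J_{\theta_q}^*(q-q')\|\le2\|\theta_q-\theta_{q'}\|$. By (5),
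$$\|q-q'\|\le C\|\theta_q-\theta_{q'}\|.$$
Adding (6) for $y$ and $y'$ and using (8), we get
$$\langle y-y',q-q'\rangle\ge\tfrac12\|\theta_q-\theta_{q'}\|^2+n\lambda\|q-q'\|^2\ge c\,\frac nt\|q-q'\|^2 .$$
This proves (7) and uniqueness.

Finally, the map $\theta\mapsto-\theta(g,-\varsigma,U)$ preserves $\mathcal K$ and the norm, and it changes the sign of $f_\theta$. Oddness follows from uniqueness. ∎

Call $y$ *regular* if $q(y)$ and $\theta(y)$ satisfy the constraints of $\mathcal C$ and $\mathcal K$ strictly. The regular vectors form an open set.

**Proposition B.3.** *Let $y_i=Y_i(\xi,x_i)$, where $\xi$ is a standard Gaussian vector independent of $X$. Suppose that:*

- *the law of $y$ given $X$ is symmetric, and $\|y\|^2\prec n$;*
- *$y$ is smooth and $d^C$-Lipschitz in $\xi$;*
- *$\|\nabla_\xi y\|_{\rm op}\prec L$, where $1\le L\le C\kappa^2\alpha\sqrt{nd}/t$.*

*Then*
$$\|q(y)\|_*\prec\frac{tL}{\sqrt{nd}}\le C\kappa^2\alpha,\qquad \max_i|\langle\mathsf E[\theta(y)\mid\varsigma],x_i\rangle|\prec\kappa^2\alpha .$$
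*In particular, $y$ is regular w.o.p.*

*Proof.* Given $X$, the vector $q(y)$ is centered, by oddness. Its derivative in $\xi$ has operator norm at most $C(t/n)\|\nabla_\xi y\|_{\rm op}$. By Jensen's inequality, increasing the covariance of a centered Gaussian vector increases the moments of any norm. Thus (F1), Lemma A.2 and Markov's inequality prove the first bound. In particular, $q=q(y)$ is interior w.o.p., and $y=f_{\theta(y)}(X)+n\lambda q$.

For the second bound, we leave one observation out. Delete observation $i$ and its constraint in $\mathcal K$, keeping all constants unchanged. Let $(q',\theta')$ be the resulting solution, with $q_i'=0$. It is independent of $x_i$, and (7) gives $\|\theta'\|\prec\sqrt n$. Hence
$$|\langle\mathsf E[\theta'\mid\varsigma],x_i\rangle|\prec\sqrt{n/d}\le\kappa^2\alpha .$$
So w.o.p. $\theta'\in\mathcal K$, and then $\theta'=\theta_{q'}$.

Let $\mathbf e_i$ be the $i$th coordinate vector. The vector $q-q_i\mathbf e_i$ has $\|\cdot\|_*$-norm at most $C\|q\|_*$, so it lies in $\mathcal C$. Use it as a test point in (6) for the deleted problem, and substitute for $y$. With $\Delta=f_{\theta_q}-f_{\theta'}$, this gives
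$$\langle\Delta(X),q-q'\rangle+n\lambda\|q-q'\|^2\le q_i\Delta(x_i)+n\lambda q_i^2 .$$
By (8), $\frac12\|\theta_q-\theta'\|^2\le C|q_i|\,\|\theta_q-\theta'\|$. Therefore $\|\theta_q-\theta'\|\le C|q_i|\prec\kappa^2\alpha$. A union bound over $i$ completes the proof. ∎

The proposition applies to $y=\epsilon$ and its bounded multiples, with $L=1$.

**Lemma B.4.** *Let $z$ be regular, $q=q(z)$ and $\bar\theta=\theta(z)$.*

*(i) For arbitrary labels $y$, put $\mathcal E(\theta)=(n\lambda)^{-1}\|y-f_\theta(X)-n\lambda q\|^2$. Every minimizer $\hat\theta$ of (1) and every $\tilde\theta$ satisfy*
$$\tfrac12\|\hat\theta-\bar\theta\|^2+\mathcal E(\hat\theta)\le\tfrac32\|\tilde\theta-\bar\theta\|^2+\mathcal E(\tilde\theta). \tag{9}$$
*If $y=z$, then $\hat\theta=\bar\theta$.*

*(ii) At $z$, we have $\nabla q=M^{-1}$, where $M=\tilde K+n\lambda I$ and $\frac12\hat J_{\bar\theta}\hat J_{\bar\theta}^*\preceq\tilde K\preceq2\hat J_{\bar\theta}\hat J_{\bar\theta}^*$. Moreover $M\succeq c(n/t)I$ and $\operatorname{tr}\tilde K\le Cn$. The derivative $A=\nabla\theta(z)$ satisfies*
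$$\hat J_{\bar\theta}A=I-n\lambda M^{-1},\qquad A^*A\preceq2M^{-1},\qquad \|A\|_{\rm HS}^2\le Ct^2/n. \tag{10}$$

*Proof.* Regularity gives
$$\bar\theta=\hat J_{\bar\theta}^*q,\qquad z=f_{\bar\theta}(X)+n\lambda q .$$
Thus $\bar\theta$ minimizes $\mathcal L_q$ without constraints. The objective (1) equals $2\mathcal L_q+\mathcal E$ plus a constant, which proves (9). If $y=z$, take $\tilde\theta=\bar\theta$.

For (ii), differentiate the two displayed equations, the first one separately for each neuron. Let $\Xi$ be multiplication by $(I-\varsigma\nabla^2H_q(w)/\alpha)^{-1}$, so that $\frac12\preceq\Xi\preceq2$. We obtain
$$\tilde K=\hat J_{\bar\theta}\Xi\hat J_{\bar\theta}^*,\qquad A=\Xi\hat J_{\bar\theta}^*M^{-1}.$$
The remaining claims follow from (5), the boundedness of $\phi'$, and $A^*A\preceq2M^{-1}\tilde KM^{-1}$. ∎

## Appendix C. Variance

On $\mathcal D$, put $q=q(\epsilon)$, $\bar\theta=\theta(\epsilon)$, $\bar f=f_{\bar\theta}$ and $J=J_{\bar\theta}$. Off $\mathcal D$, set $q=0$ and $\bar\theta=0$. By (7), $\|\bar\theta\|^2\prec t$.

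All quantities integrated below are bounded by polynomials in $d$ and $\|\epsilon\|$. The failure of a w.o.p. event therefore has a negligible effect on their expectations.

**Lemma C.1.** *On $\mathcal D$, there is a subspace $\mathcal S\subset L^2$ of dimension at most $Cd^\ell$ such that $\|J^*\psi\|^2\le Cd^{-\ell-1}\|\psi\|^2$ for all $\psi\perp\mathcal S$.*

*Proof.* Let $\mathcal S$ be spanned by the products of $s_r^\pm$, $1\le r\le3\ell+3$, with polynomials of degree at most $\ell$. Fix a unit $\psi\perp\mathcal S$ and $\mu\in\{\mu_+,\mu_-\}$. Set
$$F_{r,k}(w)=\mathbb E_x[\psi(x)\phi^{(r)}(\langle w,x\rangle)x^{\otimes k}],\qquad a_{r,k}=\mathbb E_\mu\|F_{r,k}\|^2\le C .$$
We must bound $a_{1,1}$. For $\ell=0$, (F6) gives $a_{1,1}\le C/d$.

Let $\ell\ge1$. For $k\le\ell$ and $r\le3\ell+3$, we have $\mathbb E_\mu F_{r,k}=0$. Also $\nabla F_{r,k}=F_{r+1,k+1}$. Hence Lemma A.3 gives $a_{r,k}\le4a_{r+1,k+1}$.

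Next, compare the eigenvalues of $\langle x,x'\rangle^{\ell+1}$ and $\langle x,x'\rangle^{\ell-1}$ in (F6). This yields
$$a_{r,\ell+1}\le Cd^{-\ell-1}+Cd^{-1}a_{r,\ell-1}\le Cd^{-\ell-1}+Cd^{-1}a_{r+2,\ell+1}.$$
Start from $a_{1,1}\le Ca_{\ell+1,\ell+1}$ and iterate $\ell+1$ times. ∎

**Theorem C.2.** *We have $\mathbb E\|\bar f\|^2\le d^{o(1)}V$. If $\bar u>1$, then also $\mathbb E\min\{1,\|\bar f\|^2\}\ge d^{-o(1)}V$.*

*Proof.* **Step 1: the upper bound.** Since $\bar f$ is odd and Lipschitz in $\epsilon$, the Gaussian Poincaré inequality gives $\mathbb E\|\bar f\|^2\le\sigma^2\mathbb E\|\nabla_\epsilon\bar f\|_{\rm HS}^2$. At regular $\epsilon$, the derivative is $JA$. By Lemma A.1, (3) and (10), $\|JA\|_{\rm op}^2\prec1/n$. Splitting along $\mathcal S$,
$$\|JA\|_{\rm HS}^2\le\dim\mathcal S\,\|JA\|_{\rm op}^2+Cd^{-\ell-1}\|A\|_{\rm HS}^2\prec V .$$

**Step 2: test functions.** Lemma A.1, (7) and $\bar f(X)=\epsilon-n\lambda q$ give $\|\bar f\|^2\prec1$. It therefore suffices to bound $\mathbb E\|\bar f\|^2$ from below.

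Let $\psi_k=\sum_Y\langle\epsilon,Y(X)\rangle Y$, where $Y$ runs over an orthonormal basis of the harmonics of degree $k$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|\bar f\|^2\ge\frac{(\mathbb E\langle\bar f,\psi_k\rangle)^2}{\sigma^2nN(d,k)}. \tag{11}$$

**Step 3: degree $k=\lceil\bar u\rceil$.** Here $2\le k<\gamma+1$. Put $\Psi(w)=\langle\phi(\langle w,\cdot\rangle),\psi_k\rangle$. We first show that
$$\sup_w\|\nabla^2\Psi(w)\|_{\rm op}\prec\sqrt{n/d}. \tag{12}$$
Each $\partial_e^2\Psi(w)$ is a bounded mixture of sums $\sum_i\epsilon_i(\mathsf P_kF)(x_i)$, where $F=\mathbf 1_H\langle e,\cdot\rangle^2$ and $\|F\|\le C/d$. These $F$ admit an $L^2$-net of any polynomial accuracy with $e^{Cd\log d}$ elements. Since $\|\mathsf P_kF\|_\infty\le N(d,k)^{1/2}\|F\|$, it suffices to treat the net.

Condition on the $|\epsilon_i|$ and apply (F4) with $r=C'd\log d$. The supremum is $\prec d^{-1}(\sqrt{nd}+d^{k/2})$, which proves (12).

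By Taylor's formula and (12), $\langle\bar f,\psi_k\rangle-\langle\bar\theta,J_0^*\psi_k\rangle\prec\kappa^2t$. By Proposition B.3,
$$\|\bar\theta-\hat J_0^*q\|\le\alpha^{-1}\|q\|_*\|\bar\theta\|\prec\kappa^2t^{3/2}/n .$$
Let $K_k=\mu_k\sum_YY(X)Y(X)^\top$. Its trace is $n\mu_kN(d,k)\asymp n$. We have $\|J_0^*\psi_k\|^2=\epsilon^\top K_k\epsilon\prec n$ and $\hat J_0J_0^*\psi_k=K_k\epsilon$. Consequently,
$$\langle\bar f,\psi_k\rangle-q^\top K_k\epsilon\prec\kappa^2t .$$

Gaussian integration by parts gives $\mathbb E\,q^\top K_k\epsilon=\sigma^2\mathbb E\operatorname{tr}(K_k\nabla q)$. By (F5), $\|K_k\|_{\rm op}\prec1+nd^{-k}\le Cn/t$, so $\operatorname{tr}(K_kM)\prec n^2/t$. Hence, for each $\eta>0$, w.o.p.,
$$\operatorname{tr}(K_kM^{-1})\ge\frac{(\operatorname{tr}K_k)^2}{\operatorname{tr}(K_kM)}\ge d^{-\eta}t .$$
Now (11) gives $\mathbb E\|\bar f\|^2\ge d^{-o(1)}t^2/(nd^k)$. If $\bar u$ is an integer, this is $d^{-o(1)}V$. Otherwise it gives the second term of $V$.

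**Step 4: degree $\ell<\bar u$.** By (F6), each basis harmonic is $Y(x)=\langle T_Y,x^{\otimes\ell}\rangle$ with $\|T_Y\|^2\le Cd^\ell$. By (F4), $\|Y\|_n\prec1$. Lemma B.1 gives, uniformly in $z$,
$$|\langle z,Y(X)\rangle|\le C\|T_Y\|\,\|\hat J^*z\|+C\kappa\|z\|\,\|Y(X)\|\prec(d^{\ell/2}+\kappa\sqrt t)\,(z^\top Mz)^{1/2}.$$
Thus $Y(X)^\top M^{-1}Y(X)\prec d^\ell+\kappa^2t$.

Put $F=JAY(X)-Y$. By (10), $\|F\|_n^2\le\lambda\,Y(X)^\top M^{-1}Y(X)$. Also $Y=J_0(J_0^*Y/\mu_\ell)$, so (3) and (10) give $d\|F\|_{\rm at}^2\prec d^\ell+\kappa^2t$. Lemma A.1 now yields $\|F\|^2\prec d^\ell/t+\kappa^2$, which is polynomially small.

Integration by parts then gives
$$\mathbb E\langle\bar f,\psi_\ell\rangle=\sigma^2\sum_Y\mathbb E\langle\nabla_\epsilon\bar f\,[Y(X)],Y\rangle\ge\sigma^2N(d,\ell)/2 .$$
By (11), $\mathbb E\|\bar f\|^2\ge cd^\ell/n$. ∎

## Appendix D. Bias

**Theorem D.1.** *W.o.p., problem (1) has a finite minimum for every $f_\star\in\mathcal B(R)$. Uniformly over these targets,*
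$$\|\hat f_\lambda-\bar f-f_\star\|^2\prec R\alpha d/t .$$

*Proof.* Let $\tau=2R/\alpha=o(1)$ and $z=\epsilon/(1-\tau)$. Both $\epsilon$ and $z$ are regular w.o.p. We build a competitor $\tilde\theta$ as follows.

- On $\{U>\tau\}$, use $\theta(z)$.
- On $\{U\le\tau,\ \varsigma=\pm1\}$, give $w$ the law $\nu^\pm/R$, with the remaining mass at $0$. Here $\nu=\nu^+-\nu^-$ represents $f_\star$.

Then $f_{\tilde\theta}=(1-\tau)f_{\theta(z)}+f_\star$, and
$$y-f_{\tilde\theta}(X)=(1-\tau)n\lambda\,q(z).$$
In particular, $\tilde\theta$ interpolates when $\lambda=0$.

By (7), $\mathcal E(\tilde\theta)=n\lambda\|(1-\tau)q(z)-q\|^2\prec\tau^2t$. Moreover,
$$\|\tilde\theta-\bar\theta\|^2\le\|\theta(z)-\bar\theta\|^2+2\tau\|\bar\theta\|^2+C\tau\alpha^2d\prec\tau t+R\alpha d .$$
Since $t\le n\le\alpha^2d$, we have $\tau t\le2R\alpha d$. Therefore (9) gives
$$\|\hat\theta-\bar\theta\|^2\prec R\alpha d,\qquad \|\hat f_\lambda-\bar f-f_\star\|_n^2\prec\lambda R\alpha d .$$
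Apply Lemma A.1 and (3), and use $R^2d/n\le R\alpha d/n$. ∎

**A random target.** Choose constants $b_j$ with $\sum_{j=1}^{p+1}b_jr_j^k=\mathbf 1\{k=p\}$ for $0\le k\le p$, where $r_j=j/(p+1)$. Put
$$\tilde\phi(s)=\sum_jb_j\,\mathbb E\phi\Big(r_js+\sqrt{1-r_j^2}\,G\Big).$$
Its Hermite coefficients of degree below $p$ vanish, and that of degree $p$ does not. Also $\tilde\phi(\langle\omega,\cdot\rangle)\in\mathcal B(C(1+\|\omega\|^2/d))$.

For an even integer $D\le n$ and independent $\omega_j\sim\mathcal N(0,I_d)$, define
$$f_\star=\frac{a_0R}{D}\sum_{j=1}^D(-1)^j\tilde\phi(\langle\omega_j,\cdot\rangle),\qquad Q_j=\sqrt{N(d,p)}\,P_{p,d}(\langle\hat\omega_j,\cdot\rangle). \tag{13}$$
Here $\hat\omega_j=\omega_j/\|\omega_j\|$, $a_0>0$ is a small constant, and $P_{p,d}$ is the Gegenbauer polynomial with $P_{p,d}(1)=1$. We use three classical facts (see Ghorbani et al., 2021):

- $\langle Q_j,Q_{j'}\rangle=P_{p,d}(\langle\hat\omega_j,\hat\omega_{j'}\rangle)$.
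- $\sqrt{N(d,p)}\,P_{p,d}(s/\sqrt d)$ converges coefficientwise to the normalized Hermite polynomial of degree $p$.
- Consequently, $|P_{p,d}(s)|\le C(|s|+d^{-1/2})^p$.

Let $\mathcal G$ be the w.o.p. event that $|\|\omega_j\|^2/d-1|\le d^{-1/3}$ for all $j$ and $|\langle\hat\omega_j,\hat\omega_{j'}\rangle|\le d^{-1/3}$ for all $j\ne j'$. On $\mathcal G$, we have $f_\star\in\mathcal B(R)$, and the absolute off-diagonal row sums of the Gram matrix of the $Q_j$ are $o(1)$. Since $\mathsf P_p\tilde\phi(\langle\omega_j,\cdot\rangle)$ is a multiple of $Q_j$, there is a constant $a_1\ne0$ such that
$$\langle f_\star,Q_j\rangle=(-1)^j(a_1+o(1))\frac RD,\qquad \|\mathsf P_pf_\star\|\le\frac{CR}{\sqrt D}. \tag{14}$$

**Theorem D.2.** *We have $\mathcal R_d(u)\ge c\kappa^2B$.*

*Proof.* Use (13) with $D\asymp\kappa^{-2}R^2/B$. Then $D\le C\kappa^{-2}n/d\le n$.

**Step 1: the labels are regular.** Their law given $X$ is symmetric, and $|f_\star(x_i)|\prec R/\sqrt D\le1$.

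The Jacobian of $f_\star(X)$ in $(\omega_j)$ has Gram matrix $(a_0R/D)^2\sum_j\Lambda_jXX^\top\Lambda_j$, where $\Lambda_j=\operatorname{diag}(\tilde\phi'(\langle\omega_j,x_i\rangle))_{i\le n}$. Each summand has norm $\prec n/d$. Its mean has entries at most $C|\langle x_i,x_{i'}\rangle|^p$ in absolute value, and hence has norm at most $C$.

By (F5), Proposition B.3 applies with
$$L=1+\frac{R\sqrt{D+n/d}}D\le\frac{C\kappa^2\alpha\sqrt{nd}}t .$$
So $\hat\theta=\theta(y)$ w.o.p. By (7), the difference $v=\hat\theta-\bar\theta$ satisfies
$$\|v\|^2\prec tR^2/D\le C\kappa^2\min\{n,R\alpha d\}.$$

**Step 2: a test function with small Hessian.** Put $\psi=\sum_j(-1)^jQ_j$ and $\Psi(w)=\langle\phi(\langle w,\cdot\rangle),\psi\rangle$. We claim that $\sup_w\|\nabla^2\Psi\|_{\rm op}\le C/d$ on $\mathcal G$.

The function $F=\phi''(\langle w,\cdot\rangle)\langle e,\cdot\rangle^2$ has norm at most $C/d$. It is invariant under the rotations $O$ that fix pointwise a plane $E$ containing $w$ and $e$. Averaging over these rotations,
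$$|\langle F,Q_j\rangle|\le\|F\|\,\big(\mathbb E_OP_{p,d}(\langle\hat\omega_j,O\hat\omega_j\rangle)\big)^{1/2}\le\frac Cd\big(\|\operatorname{proj}_E\hat\omega_j\|^p+d^{-p/4}\big).$$
The Gram matrix of the tensors $\hat\omega_j^{\otimes\lfloor p/2\rfloor}$ is at most $2I$. Hence $\sum_j|\langle e',\hat\omega_j\rangle|^p\le2$ for every unit $e'$. Summing over $j$ and using $Dd^{-p/4}\to0$ proves the claim.

**Step 3: the target is not learned.** By Taylor's formula,
$$\langle\hat f_\lambda,\psi\rangle=\langle\bar f,\psi\rangle+\langle v,J^*\psi\rangle+O\big(\|v\|^2/(\alpha d)\big).$$
The last term is $\prec\kappa^2R$. The parameter $\bar\theta$ is independent of $(\omega_j)$, and $\psi$ is centered with covariance $D\,\mathsf P_p/N(d,p)$. Since $\|J\|_{\rm HS}\le C$ and $\|\bar f\|+\|v\|\prec\sqrt n$, the first two terms tend to zero in probability.

On the other hand, (14) gives $\langle f_\star,\psi\rangle=(a_1+o(1))R$, while $\|\psi\|^2\le2D$. With probability tending to one, therefore, $f_\star\in\mathcal B(R)$ and
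$$\|\hat f_\lambda-f_\star\|^2\ge cR^2/D\asymp\kappa^2B .$$
Averaging over the target proves the theorem. ∎

## Appendix E. Learning curve and minimax rate

**Proof of Theorem 3.1.** Theorems C.2 and D.1 give the upper bound.

For $f_\star=0$, Lemma B.4 gives $\hat f_\lambda=\bar f$ w.o.p. Thus Theorem C.2 gives the lower bound $d^{-o(1)}V$ when $\bar u>1$. When $\bar u\le1$, we have $V\le C$ and $B=1$. In all cases, Theorem D.2 gives the lower bound $d^{-o(1)}B$, because $\delta$ is arbitrarily small. ∎

**Proof of Theorem 3.2.** *Upper bound.* Let $\hat f$ minimize the empirical squared loss over $\mathcal B(R)$, to accuracy $1/n$. By (2) and a union bound, $\langle\epsilon,F(X)\rangle\prec\sqrt{nd}$ uniformly over atoms $F$. Comparing $\hat f$ with $f_\star$ and using (3) gives $\|\hat f-f_\star\|_n^2\prec R\sqrt{d/n}$. Lemma A.1 gives the same bound in $L^2$.

*Lower bound.* Use the prior (13) with $D\asymp\kappa^{-1}R\sqrt{n/d}$. The mutual information between $(\omega_j)$ and the data is at most $n\mathbb E\|f_\star\|^2/(2\sigma^2)\le CnR^2/D$.

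Fix a function $h$. Suppose $\mathcal G$ holds and $\|h-f_\star\|^2\le c'R^2/D$, for a small constant $c'$. By (14), $\|\mathsf P_ph\|\le CR/\sqrt D$, and at least $D/2$ indices satisfy $|\langle h,Q_j\rangle|\ge cR/D$.

We have $\langle h,Q_j\rangle=(\mathsf P_ph)(\hat\omega_j)/\sqrt{N(d,p)}$. These $D$ events are independent. By (F4) and $p\ge\gamma/\delta$, each has probability at most $2\exp(-cdD^{-1/p})\le e^{-c\kappa d}$. Thus the supposed event has prior probability at most $2^De^{-c\kappa dD/2}$, uniformly in $h$.

Since $nR^2/D=o(\kappa dD)$, Fano's inequality shows that every estimator has squared error at least $c'R^2/D\asymp\kappa R\sqrt{d/n}$ with probability tending to one. Let $\delta\downarrow0$. ∎

**Proof of Theorem 3.3.** The variance exponent is at least $\operatorname{dist}(\gamma,\mathbb Z)$, with equality at $\bar u=\gamma$. The bias exponent is less than $\zeta_\star$. Also,
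$$\zeta_\star-\operatorname{dist}(\gamma,\mathbb Z)=\Gamma(\gamma)-\rho .$$
These facts give the claims about $\zeta$ in (i) and (ii). A diagonal argument, with $\beta$ decreasing sufficiently slowly, gives the sequence $\alpha$.

Finally, $\Gamma(\gamma)$ equals $(1-\gamma)/2$ on $(1,3/2]$ and $(3\gamma-5)/2$ on $[3/2,2]$, and it is positive for $\gamma>2$. Hence $\Gamma(\gamma)\le0$ exactly when $\gamma\le5/3$. ∎

## Appendix F. Proof of Theorem 4.1

The distribution of the neurons was used in four places: Lemma B.1, Lemma C.1, the kernel of $J_0J_0^*$ in Step 3 of Theorem C.2, and the competitor in Theorem D.1. The bound on $\|Y\|_{\rm at}$ in Step 4 is a property of $Y$ alone. We check these four places, conditioning on the initialization where needed.

**A uniform law of large numbers.** Equation (4) still gives $w_j^\pm=T_\pm(g_j)$, with maps as in Lemma A.3. Since $\|\theta_q\|\le C\|\hat J_0^*q\|\le Cn\alpha$, their shifts satisfy $\|b\|\le Cn$. Consider the functions
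$$\phi(\langle T,x\rangle),\qquad \phi'(\langle T,x\rangle),\qquad \phi'(\langle T,x\rangle)\,\phi'(\langle T,x'\rangle),\qquad \langle T-g,x\rangle .$$
They are $C$-Lipschitz in $g$. They are also $Cn(1+\|g\|)$-Lipschitz in the $O(n)$ parameters $(q/\alpha,b,x,x')$.

Fix a set of at least $m/2$ indices. By Gaussian concentration and a net, the averages of these functions over that set are w.o.p. within $\alpha^{-1}n^{-3}$ of their Gaussian means, uniformly in the parameters. This uses $m\alpha^{-2}n^{-6}\ge n^2\gg n\log d$.

**The three kernel estimates.** Define $\mu_\pm$ and $s_k^\pm$ using the Gaussian images of $T_\pm$. The Gaussian means of $\langle T_\pm-g,x_i\rangle$ are at most $2\kappa$ in absolute value, so the proofs of Lemmas B.1 and C.1 apply to these laws.

The kernels of $J_{\theta_q}J_{\theta_q}^*$ and $J_{\theta_q}\Pi J_{\theta_q}^*$ differ uniformly by $O(n^{-3})$ from their Gaussian versions. This has the following effects.

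- The squared norms in (5) change by $O(n^{-2})\|z\|^2$, which is absorbed by the second inequality of (5).
- The bound in Lemma C.1 changes by $O(n^{-3})\|\psi\|^2$, and $n^{-3}=O(d^{-\ell-1})$.
- In Step 3 of Theorem C.2, we have $\|\psi_k\|\prec n^{3/2}$ and $\|q\|_1\prec t$. The additional errors in $\|J_0^*\psi_k\|^2$ and $\langle\hat J_0^*q,J_0^*\psi_k\rangle$ are $\prec1$ and $\prec tn^{-3/2}$, respectively.

**The competitor.** Increase $R$ by a factor $1+o(1)$ so that $\tau m$ is an integer, and reserve the first $\tau m$ pairs. Sample their weights independently from the two laws in Theorem D.1. The expected squared distance between their contribution on the sample and $f_\star(X)$ is at most $Cnd\alpha^2/m$. By Markov's inequality, some realization has distance at most $n^{-2}$ and average squared weight at most $Cd$.

Give the other neurons the parameter $\theta(z)$. By the uniform law, the output on the sample is
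$$f_\star(X)+(1-\tau)f_{\theta(z)}(X)+r(z),$$
where $r$ is continuous and $\sup_z\|r(z)\|\le2n^{-2}$.

Brouwer's theorem gives a solution of $(1-\tau)z=\epsilon-r(z)$. It lies within $O(n^{-2})$ of $\epsilon/(1-\tau)$, so it is regular by (7) and the margins in Proposition B.3. The residual is again exactly $(1-\tau)n\lambda q(z)$.

Finally, $T_\pm(g)-g$ is $1$-Lipschitz. Hence, w.o.p., the value of $\bar\theta$ at either neuron of pair $j$ has squared norm at most $C\|\bar\theta\|^2+C\alpha^2(\|g_j\|^2+d)$. The reserved neurons therefore contribute $\prec\tau t+R\alpha d$ to $\|\tilde\theta-\bar\theta\|^2$, as before. The rest of the proof is unchanged. ∎
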